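\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill$\Box$\medskip}

\begin{document}
\title{Systems of BSDEs on infinite time horizon without monotonicity, and constrained stochastic LQ games with regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
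\maketitle

We study systems of backward stochastic differential equations (BSDEs) on infinite time horizon, without any Markovian structure, monotonicity condition or comparison theorem. Suppose the generator has linear growth and its local Lipschitz constant grows at most linearly in $z$. We prove that every solution with a given bound on a long enough finite horizon is close, on a fixed initial interval, to a bounded solution on $[0,\infty)$. An a priori bound therefore suffices for existence. Existence is also proved for diagonally quadratic generators that are Lipschitz in $y$ and leave a box invariant. We then obtain feedback Nash equilibria for nonzero-sum linear-quadratic (LQ) games with a stable scalar state, regime switching, bounded random coefficients, nonnegative state weights and uniformly positive control weights. Each player either has gains in a compact convex set, or has a convex cone constraint and no control over the exposure to the noise that drives the coefficients. An example shows that the last restriction cannot be dropped. Finally, path-dependent drift-control games with bounded Lipschitz data and a Lipschitz static equilibrium have Nash equilibria at every positive discount rate.

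\section{Introduction}
Hu and Zhou \cite{HZ} solved the cone-constrained stochastic LQ problem with a scalar state by means of two extended stochastic Riccati equations (ESREs). Hu, Shi and Xu added regime switching in \cite{HSX1} and treated the infinite time horizon in \cite{HSX}. There the ESREs are systems of BSDEs with no terminal condition. They are solved by showing that the solutions on $[0,N]$ are bounded uniformly in $N$ and increase with $N$. The paper closes by proposing, among other problems, the corresponding game.

Zero-sum versions on a finite horizon were studied by Zhang and Xu \cite{ZX} and by Tang, Li and Xiong \cite{TLX}. For unconstrained nonzero-sum games with deterministic or regime-dependent coefficients, Sun and Yong \cite{SY} and Wu, Li and Zhang \cite{WLZ} characterized closed-loop equilibria by coupled Riccati equations. In a nonzero-sum game the uniform bound may survive, but monotonicity in $N$ is lost. With random coefficients it can happen that no subsequence converges (Remark \ref{noconv}). This leads to a basic question about BSDEs:
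\begin{quote}
If the solutions of a system on $[0,N]$ are bounded uniformly in $N$, does the system have a bounded solution on $[0,\infty)$?
\end{quote}

For ordinary differential equations the answer is yes, by compactness. Bounded sets of adapted processes are not strongly compact, and the known results for BSDEs use further structure. Darling and Pardoux \cite{DP} treat monotone systems. For data that do not decay, their monotonicity constant has to exceed half the square of the Lipschitz constant in $z$. Briand and Hu \cite{BH} removed this restriction for strictly monotone scalar equations, and Briand and Confortola \cite{BC} allowed quadratic growth. The systems in Hu, Liang and Tang \cite{HLT} and in \cite{HSX} obey a comparison theorem. Recently Hamad\`ene, Shi and Wu \cite{HSW} obtained infinite horizon solutions and Nash equilibria for systems with continuous generators in the Markovian framework. Wang \cite{Wa} considers a two-player game with a path-dependent terminal payoff, whose infinite horizon version reduces to a finite horizon by a time change. To our knowledge, the question above has been open for non-Markovian systems even when the generator is globally Lipschitz and independent of $z$.

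This paper makes three contributions. Firstly, we answer the question positively for generators of linear growth whose local Lipschitz constant is at most linear in $z$. Theorem \ref{main} proves more: uniformly bounded finite horizon solutions approach the \emph{set} of infinite horizon solutions. In particular, uniqueness is equivalent to convergence of all bounded approximations. Theorem \ref{quad} gives existence for a class of diagonally quadratic systems.

Secondly, we solve the nonzero-sum version of the game proposed in \cite{HSX}, for any number of players and convex constraints, under Assumptions \ref{a1}--\ref{a3} below (Theorem \ref{nash}). Assumption \ref{a3} has no counterpart for a single player. Without it a two-player game can have no feedback equilibrium (Proposition \ref{none}).

Thirdly, we prove that path-dependent drift-control games with bounded Lipschitz data and a Lipschitz static equilibrium have a Nash equilibrium however small the discount rate is (Theorem \ref{disc}).

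The method is as follows. The values at a given time from which the equation can be continued up to time $N$ form a random compact set. These sets decrease with $N$, so they converge for almost every $\omega$, and no subsequence is needed. We build a solution forward in time, ending each new piece in the limit set and correcting the earlier pieces by summable amounts.

Several ingredients have known sources. Decreasing sets of continuation values go back to Abreu, Pearce and Stacchetti \cite{APS}; see also \cite{FL} for limits of finite horizon equilibria and \cite{QZ} for set values of differential games. The successive corrections are those of the Mittag-Leffler theorem \cite{Bo}, and a similar device appears in the deterministic relaxation theorem of \cite{ISW}. Lemma \ref{perturb} is the contraction argument of Tevzadze \cite{Te}, applied on slices as in \cite{JZ}. What joins these ingredients is Lemma \ref{uniform}, which makes the convergence of the random sets uniform over stopping times.

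Section 2 states the game and Section 3 derives its ESREs. Section 4, which can be read on its own, contains the results on BSDEs. Sections 5 and 6 treat the two classes of games, and Section 7 concludes.

\section{Problem formulation}
A complete probability space $(\Omega,\cF,\PP)$ carries three independent processes: Brownian motions $W$ and $\bar W$ of dimensions $n\ge1$ and $\bar n\ge0$, and a Markov chain $\alpha$ on $\cM=\{1,\dots,\ell\}$ with generator $(q_{ij})$. Put $\mathbf W=(W',\bar W')'$. Let $\{\cF_t\}$ and $\{\cF^W_t\}$ be the augmented filtrations of $(\mathbf W,\alpha)$ and of $W$.

\subsection*{Notation}
A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $\pi_r$ is the projection onto the closed ball of radius $r$ about the origin. We write $L^2_\cF$ for the $\{\cF_t\}$-predictable processes with $\E\int_0^\infty|\phi|^2dt<\infty$, and $\E_s=\E[\,\cdot\,|\cF^W_s]$. A vector $\Lambda\in\R^n$ is identified with $(\Lambda',0)'\in\R^{n+\bar n}$.

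\medskip
The players are indexed by $\cI=\{1,\dots,\nu\}$. They control the scalar state
\begin{equation}\label{state}
dX=[AX+B'u]dt+[CX+Du]'d\mathbf W,\qquad X(0)=x,\quad\alpha_0=i_0,
\end{equation}
where $B'u=\sum_kB_k'u_k$, $Du=\sum_kD_ku_k$, and all coefficients are evaluated at $(t,\omega,\alpha_t)$. Player $k$ minimizes
\[
J_k=\E\int_0^\infty\big(Q_kX^2+u_k'R_ku_k\big)dt .
\]
Each player has a closed convex set $U_k\subset\R^{m_k}$ containing $0$, and $U=\prod_kU_k$. The set $\cI$ is split into two parts, either of which may be empty.
\begin{itemize}
\item For $k\in\cI_c$, the set $U_k$ is a cone and the constraint is $u_k\in U_k$, as in \cite{HSX}.
\item For $k\in\cI_b$, the set $U_k$ is compact and the constraint is $u_k\in|X|U_k$. Constraints proportional to $|X|$ were considered in \cite{WGLL}.
\end{itemize}

A \emph{feedback strategy} of player $k$ is a pair $\theta_k^\pm$ of $U_k$-valued $\{\cF_t\}$-predictable processes with locally square integrable paths. It produces the control $u_k=\theta_k^+X^++\theta_k^-X^-$. If all players use such strategies, then $X$ is $x$ times a stochastic exponential. The profile is \emph{admissible} if $X$ and all $u_k$ belong to $L^2_\cF$.

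A \emph{deviation} of player $k$ is a pair $(X,u_k)$ in $L^2_\cF$ that satisfies his constraint and solves \eqref{state} when the others keep their feedback strategies. It need not be of feedback form. An admissible profile is a \emph{feedback Nash equilibrium} if no deviation lowers the cost of the deviating player. If $Q_k$ and $R_k$ are uniformly positive, the requirement $(X,u_k)\in L^2_\cF$ only excludes deviations of infinite cost.

The following conditions are imposed for all $i\in\cM$.
\begin{assumption}\label{a1}
The processes $A,B_k,C,D_k,Q_k,R_k$ are bounded and $\{\cF^W_t\}$-predictable. Moreover $Q_k\ge0$, and $R_k$ is symmetric with $R_k\ge\delta_0I$ for a constant $\delta_0>0$.
\end{assumption}
\begin{assumption}\label{a2}
There is a constant $\rho>0$ such that $2(A\pm B'v)+|C\pm Dv|^2\le-\rho$ whenever $v\in U$ and $v_k=0$ for all $k\in\cI_c$.
\end{assumption}
\begin{assumption}\label{a3}
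For $k\in\cI_c$, the first $n$ rows of $D_k$ vanish.
\end{assumption}

\begin{remark}\upshape
If $\cI_b=\emptyset$, Assumption \ref{a2} reads $2A+|C|^2\le-\rho$, and Assumptions \ref{a1} and \ref{a2} are those of the standard case in \cite{HSX}. Assumption \ref{a3} lets a player with unbounded gains control the drift and the exposure to $\bar W$, but not the exposure to $W$. It does not restrict $C$ or the players in $\cI_b$. The one-player results of \cite{HSX} need neither this assumption nor convexity, so they are not special cases of ours.
\end{remark}

\section{The extended stochastic Riccati equations}
For $v\in U$, $P\in[0,\infty)^\nu$ and $\Lambda\in(\R^n)^\nu$, define, with $(t,\omega,i)$ suppressed,
\[
F_k^\pm(v;P,\Lambda)=\big(2A\pm2B'v+|C\pm Dv|^2\big)P_k+2(C\pm Dv)'\Lambda_k+Q_k+v_k'R_kv_k .
\]
A \emph{static equilibrium} is a point $v\in U$ such that each $v_k$ minimizes $F_k^\pm$ over $U_k$ when the other components are fixed. Choose $c_1>0$ with $Q_k\le c_1$ for $k\in\cI_c$, and $Q_k+v_k'R_kv_k\le c_1$ on $U_k$ for $k\in\cI_b$.

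\begin{lemma}\label{static}
Under Assumptions \ref{a1}--\ref{a3} there is a unique static equilibrium $\hat v^\pm(P,\Lambda)$, and it is predictable. For every $b>0$ it is bounded and Lipschitz on $[0,b]^\nu\times(\R^n)^\nu$, uniformly in $(t,\omega,i)$. With $\Sigma=C\pm D\hat v^\pm$,
\begin{equation}\label{ineq}
2A\pm2B'\hat v^\pm+|\Sigma|^2\le-\rho,\qquad F_k^\pm(\hat v^\pm;P,\Lambda)\le c_1-\rho P_k+2\Sigma'\Lambda_k .
\end{equation}
\end{lemma}
\pf
We take the sign $+$; for the other sign replace $(B,D)$ by $(-B,-D)$. Let $\psi_k(w)$ minimize $v'R_kv+2v'w$ over $U_k$. It is characterized by
\begin{equation}\label{vi}
(R_k\psi_k(w)+w)'(v-\psi_k(w))\ge0\quad\text{for all }v\in U_k .
\end{equation}
Hence $\psi_k(0)=0$ and $(\psi_k(w)-\psi_k(\tilde w))'(w-\tilde w)\le-\delta_0|\psi_k(w)-\psi_k(\tilde w)|^2$. In particular $\psi_k$ is Lipschitz.

Since $F_k^+$ is convex in $v_k$, a point $v$ is a static equilibrium if and only if
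$v_k=\psi_k(P_k(B_k+D_k'\Sigma)+D_k'\Lambda_k)$ for all $k$, where $\Sigma$ is a zero of
\[
\Psi(\Sigma)=\Sigma-C-\sum_kD_k\psi_k\big(P_k(B_k+D_k'\Sigma)+D_k'\Lambda_k\big).
\]
The map $\Psi$ is Lipschitz, and $(\Psi(\Sigma)-\Psi(\tilde\Sigma))'(\Sigma-\tilde\Sigma)\ge|\Sigma-\tilde\Sigma|^2$ because $P_k\ge0$. So $\mathrm{Id}-\ve\Psi$ is a contraction for small $\ve>0$. There is thus a unique zero $\Sigma$, it is predictable, and $|\Sigma-\tilde\Sigma|\le|\Psi(\tilde\Sigma)|$ for every $\tilde\Sigma$.

Now $D_k'\Lambda_k=0$ for $k\in\cI_c$, and $\psi_k$ is bounded for $k\in\cI_b$. Taking $\tilde\Sigma=0$ therefore bounds $\Sigma$ and $\hat v$. Taking for $\tilde\Sigma$ the zero that belongs to another pair $(\tilde P,\tilde\Lambda)$ gives the Lipschitz property.

For $k\in\cI_c$ put $w_k=(B_k+D_k'\Sigma)'\hat v_k$. By \eqref{vi} with $v=0$, we have $\hat v_k'R_k\hat v_k+P_kw_k\le0$. Thus $w_k\le0$; when $P_k=0$ this holds because $\hat v_k=0$. Let $v^0$ be $\hat v$ with the components in $\cI_c$ replaced by zero. Since $|\Sigma|^2\le|C+Dv^0|^2+2\Sigma'D(\hat v-v^0)$, Assumption \ref{a2} yields
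\[
2A+2B'\hat v+|\Sigma|^2\le-\rho+2\sum_{k\in\cI_c}w_k\le-\rho .
\]
Multiply by $P_k$ and, for $k\in\cI_c$, use $2P_kw_k+\hat v_k'R_k\hat v_k\le0$. This gives the second inequality in \eqref{ineq}.
\eof

The ESREs of the game are the two $\nu\ell$-dimensional systems
\begin{equation}\label{esre}
dP_k^\pm(i)=-\Big[F_k^\pm\big(\hat v^\pm;P^\pm(i),\Lambda^\pm(i)\big)+\sum_{j=1}^\ell q_{ij}P_k^\pm(j)\Big]dt+\Lambda_k^\pm(i)'dW,\qquad t\ge0,
\end{equation}
where $k\in\cI$, $i\in\cM$, and $\hat v^\pm=\hat v^\pm(P^\pm(i),\Lambda^\pm(i))$ is computed in regime $i$. A \emph{nonnegative solution} is an $\{\cF^W_t\}$-predictable solution with $P^\pm$ bounded and nonnegative and $\E\int_0^T|\Lambda^\pm|^2dt<\infty$ for all $T$.

\begin{remark}\label{noconv}\upshape
The solutions $P^N$ on $[0,N]$ with zero terminal value need not have a convergent subsequence. Take two players with $U_k=[0,\infty)$, $C=D=0$, $R_k=1$, $B_k=-\beta_k\le0$, and no dependence on the regime. The generator for the sign $+$ is
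\[
2AP_k+Q_k-\beta_k^2P_k^2-2\beta_l^2P_lP_k,\qquad\{k,l\}=\{1,2\}.
\]
A \emph{round} with mover $k$ is an interval $[s,t]$ with the following data. We set $2A=-(\ln2)/(t-s)$, $\beta_l=Q_l=0$ and $w(r)=e^{2A(t-r)}$. On the first half, $\beta_k=0$ and $Q_k$ is a constant with $\int Q_k/w\,dr=100$. On the second half, $Q_k=0$ and $\beta_k$ is a constant with $\int w\beta_k^2\,dr=1$. If $(P_k,P_l)(t)=(p,q)$, integration gives
\[
(P_l,P_k)(s)=\Big(\frac q{2(1+p)^2},\ 50+\frac p{2(1+p)}\Big).
\]
Let the movers alternate, and iterate this map from $(0,0)$. After the first step the second coordinate lies in $[50,51]$. The first coordinate is at most $1$ after an odd number of steps and at least $6$ after a positive even number.

Let $\epsilon_1,\epsilon_2,\dots$ be independent fair bits that are functions of $W(1)$. Divide $[j,j+1]$ into $1+\epsilon_j$ equal rounds for $j\ge1$, and take $A=-1$, $\beta=Q=0$ on $[0,1]$. Assumptions \ref{a1}--\ref{a3} hold, yet $\PP(|P^{N_1}(1)-P^{N_2}(1)|\ge5)\ge\frac12$ for all integers $N_2>N_1\ge2$.
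\end{remark}

\section{Systems of BSDEs on infinite time horizon}
In this section all processes and stopping times refer to $\{\cF^W_t\}$. We consider
\begin{equation}\label{bsde}
dY=-f(t,Y,Z)dt+Z\,dW,\qquad t\ge0,
\end{equation}
where $Y\in\R^d$, $Z\in\R^{d\times n}$ has rows $Z^k$, and $f(\cdot,y,z)$ is predictable. A \emph{bounded solution} has $Y$ continuous and bounded, and $\E\int_0^T|Z|^2dt<\infty$ for all $T$.

\subsection{Linear growth case}
\begin{assumption}\label{a4}
There is a constant $L\ge1$ such that $|f(t,y,z)|\le L(1+|y|+|z|)$ and
\[
|f(t,y,z)-f(t,\tilde y,\tilde z)|\le L(1+|z|+|\tilde z|)\big(|y-\tilde y|+|z-\tilde z|\big).
\]
\end{assumption}

For an integer $N\ge1$, an \emph{$N$-approximation} is a pair $(Y,Z)$ on $[0,N]$, with $Z$ square integrable, such that
\[
dY=-g\,dt+Z\,dW,\qquad|g|\le L(1+|Y|+|Z|),\qquad g=f(t,Y,Z)\ \text{ on }\{|Z|\le N\}.
\]
Its terminal value is arbitrary. Solutions of \eqref{bsde} on $[0,N]$ are $N$-approximations. So are solutions for the Lipschitz generator $f_N(t,y,z)=f(t,y,\pi_Nz)$, and these exist for every square integrable terminal value \cite{PP}.

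\begin{theorem}\label{main}
Let Assumption \ref{a4} hold and let $M,T,\ve>0$. There is $N_0\ge T$ with the following property. For every $N\ge N_0$ and every $N$-approximation $(Y,Z)$ with $|Y|\le M$, equation \eqref{bsde} has a bounded solution $(\hat Y,\hat Z)$ on $[0,\infty)$ such that $|\hat Y|\le M+\ve$ and
\begin{equation}\label{close}
\E\Big[\sup_{t\le T}|\hat Y_t-Y_t|^2+\int_0^T|\hat Z-Z|^2dt\Big]\le\ve .
\end{equation}
\end{theorem}

The proof needs four lemmas. We may replace $f(t,y,z)$ by $f(t,\pi_{M+1}y,z)$, since the solution we construct is bounded by $M+1$. After enlarging $L$ we then have $|f|\le L(1+|z|)$, and $|g|\le L(1+|Z|)$ for every $N$-approximation bounded by $M$. Put $h_0=1/(4L^2)$ and $\gamma=1/(24L)$.

\begin{lemma}\label{basic}
Let $\sigma\le s\le\tau$ be bounded stopping times. Suppose $dY=-g\,dt+Z\,dW$ on $[\sigma,\tau]$, with $Z$ square integrable and $|g|\le L(1+|Z|)$. There is a constant $c$, depending only on $L$ and $M$, such that:
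\begin{itemize}
\item[(i)] if $\tau-\sigma\le h\le h_0$ and $|Y_\tau|\le M+1$, then $|Y_s-\E_sY_\tau|\le c\sqrt h$;
\item[(ii)] if $\tau\le T$ and $|Y|\le M+1$, then $\E_s\int_s^\tau(1+|Z|)^2dt\le c(1+T)$.
\end{itemize}
\end{lemma}
\pf
In case (i) let $a^2=\E_s\int_s^\tau(1+|Z|)^2dt$. The integral $\int_s^\tau Z\,dW$ equals $Y_\tau+\int_s^\tau g\,dt$ minus its conditional mean. Hence $a\le\sqrt h+M+1+L\sqrt h\,a$, and so $a\le2(M+2)$. Also $|Y_s-\E_sY_\tau|\le L\sqrt h\,a$. For (ii), add the bounds on $a^2$ over at most $1+T/h_0$ intervals of length at most $h_0$.
\eof

On a stochastic interval $[\sigma,\tau]$ we use the norms
\[
[e]=\sup_s\Big\|\E_s\int_s^\tau|e|\,dt\Big\|_\infty,\qquad\|Z\|=\big[\,|Z|^2\big]^{1/2},\qquad\|(Y,Z)\|=\Big\|\sup_{[\sigma,\tau]}|Y|\Big\|_\infty+\|Z\|,
\]
where $s$ runs over the stopping times in $[\sigma,\tau]$. We say that $Z$ \emph{has $k$ slices} if stopping times divide $[\sigma,\tau]$ into $k$ intervals on each of which $\|1+|Z|\|\le\gamma$.

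\begin{lemma}\label{perturb}
Let $dY=-(f(t,Y,Z)+e)dt+Z\,dW$ on a bounded stochastic interval $[\sigma,\tau]$, where $Z$ has $k$ slices. Let $\zeta$ be $\cF^W_\tau$-measurable, and suppose that $|\zeta-Y_\tau|\le\delta$, $[e]\le\delta$ and $13^k\delta\le\gamma$. Then \eqref{bsde} has a solution $(\tilde Y,\tilde Z)$ on $[\sigma,\tau]$ with $\tilde Y_\tau=\zeta$ and $\|(\tilde Y-Y,\tilde Z-Z)\|\le13^k\delta$.
\end{lemma}
\pf
We first work on one slice, with right end $\tau$. For given $\xi$ and $g$, let $dy=-g\,dt+z\,dW$ and $y_\tau=\xi$. Then $|y|\le\beta:=\|\xi\|_\infty+[g]$, and It\^o's formula for $|y|^2$ gives $\|z\|^2\le2\beta^2$. Thus $\|(y,z)\|\le3\beta$.

For $(u,v)$ in the ball $\|(u,v)\|\le\gamma$, apply this with
\[
\xi=\zeta-Y_\tau,\qquad g=f(t,Y+u,Z+v)-f(t,Y,Z)-e .
\]
For two points of the ball, the process $w=1+|Z+v|+|Z+\tilde v|$ satisfies $\|w\|\le4\gamma$ and $[w]\le\|w\|^2\le4\gamma$. By Assumption \ref{a4} and the Cauchy--Schwarz inequality,
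\begin{equation}\label{lip}
[g-\tilde g]\le4L\gamma\,\|(u-\tilde u,v-\tilde v)\|=\tfrac16\|(u-\tilde u,v-\tilde v)\| .
\end{equation}
So the map $(u,v)\mapsto(y,z)$ has Lipschitz constant $\frac12$. If $6(\|\xi\|_\infty+[e])\le\gamma$, it preserves the ball and has a fixed point of norm at most $6(\|\xi\|_\infty+[e])$. Adding this fixed point to $(Y,Z)$ solves \eqref{bsde} on the slice.

Now proceed backward through the slices. On the $i$th slice from the right the correction has norm at most $12^i\delta$, and $\sum_{i=1}^k12^i\le13^k$.
\eof

Let $\mathcal G$ be a sub-$\sigma$-field containing the null sets. A subset of $L^1(\mathcal G;\R^d)$ is \emph{decomposable} if, together with $\xi$ and $\eta$, it contains $1_G\xi+1_{G^c}\eta$ for all $G\in\mathcal G$. By Hiai and Umegaki \cite[Theorem 3.1]{HU}, a nonempty closed decomposable set is the set of integrable selections of a $\mathcal G$-measurable random closed set.

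\begin{lemma}\label{sets}
Let $\mathcal D_N$ be a decreasing sequence of nonempty decomposable sets of random vectors bounded by $b$. Let $K_N$ be the random set whose selections form the $L^1$ closure of $\mathcal D_N$. Then $K=\bigcap_NK_N$ is a nonempty random compact set. Almost surely, $\dist(y,K_N)\uparrow\dist(y,K)$ for all $y$, and
\[
2b\ge r_N:=\max_{y\in K_N}\dist(y,K)\downarrow0 .
\]
Every $\mathcal G$-measurable random vector has a $\mathcal G$-measurable nearest point in $K$.
\end{lemma}
\pf
Each $K_N$ is the pointwise closure of countably many of its selections. So for almost every $\omega$ the sets $K_N(\omega)$ are nonempty, compact, decreasing and contained in the ball of radius $b$. Nonemptiness of $K$ and the two limits follow by compactness. The first limit shows that $K$ is measurable. The last claim is the measurable selection theorem.
\eof

For $b\in[M,M+1]$ and a stopping time $\sigma\le N$, let $\cA_N^b(\sigma)$ be the set of pairs $(Y,Z)$ on $[\sigma,N]$, with $Z$ square integrable, such that
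\[
|Y|\le b,\qquad dY=-g\,dt+Z\,dW,\qquad|g|\le L(1+|Z|),\qquad g=f(t,Y,Z)\ \text{ on }\{|Z|\le N\}.
\]
Membership is preserved, after restriction, when $N$ decreases or when $\sigma$ or $b$ increases. Every $N$-approximation bounded by $M$ lies in $\cA_N^M(0)$. If this class is empty for some $N$, it is empty for all larger $N$, and Theorem \ref{main} holds vacuously. We therefore assume that all the classes are nonempty.

Two elements of $\cA_N^b(\sigma)$ can be pasted along any event in $\cF^W_\sigma$, so their initial values $Y_\sigma$ form a decomposable set. For each bounded $\sigma$, Lemma \ref{sets} now defines $K_N^b(\sigma)$, $K^b(\sigma)$ and $r_N^b(\sigma)$. The sets increase with $b$. They are also local:
\begin{equation}\label{local}
K_N^b(\sigma)=K_N^b(\tau)\quad\text{and}\quad K^b(\sigma)=K^b(\tau)\qquad\text{a.s. on }\{\sigma=\tau\}.
\end{equation}
Indeed, an element of $\cA_N^b(\tau)$ stays in this class if it is replaced on $\{\sigma=\tau\}$ by an element of $\cA_N^b(\sigma)$, and the roles of $\sigma$ and $\tau$ can be exchanged.

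We shall stop each approximation at a time that depends on the approximation itself. Convergence at a fixed stopping time is then not enough, and we need the following uniform version.

\begin{lemma}\label{uniform}
Let $M\le b<\tilde b\le M+1$, $T>0$, $\delta>0$ and $0<\ve<1$. For every large enough $N$ there is a stopping time $\vartheta\le T$ with $\PP(\vartheta<T)\le\ve$ such that
\[
\dist\big(Y_\tau,K^{\tilde b}(\tau)\big)\le\delta\quad\text{a.s. on }\{\tau\le\vartheta\}
\]
for all stopping times $\sigma\le\tau\le T$ and all $(Y,Z)\in\cA_N^b(\sigma)$.
\end{lemma}
\pf
Choose $h=T/J\le h_0$, with $J$ an integer, so that $c\sqrt h\le\min\{\tilde b-b,\delta/4\}$. Put $r=\sum_{j=0}^Jr_N^b(jh)$. By Lemma \ref{sets}, $\E r\le\ve\delta/2$ for all large $N$. The martingale $m_t=\E_tr$ is continuous and $m_0<\delta/2$. Set
\[
\vartheta=\inf\{t:m_t\ge\delta/2\}\wedge T .
\]
Doob's inequality gives $\PP(\vartheta<T)\le\ve$.

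Given $\tau$ and $(Y,Z)$, let $\bar\tau=h\lceil\tau/h\rceil$ and let $\zeta$ be a nearest point to $Y_{\bar\tau}$ in $K^b(\bar\tau)$. Since $Y_{\bar\tau}\in K_N^b(\bar\tau)$, \eqref{local} shows that $|Y_{\bar\tau}-\zeta|\le r$. By Lemma \ref{basic}(i),
\begin{equation}\label{u1}
|Y_\tau-\E_\tau\zeta|\le c\sqrt h+m_\tau .
\end{equation}

Fix an integer $\tilde N\ge T$. As $\zeta\in K_{\tilde N}^b(\bar\tau)$, it is the $L^1$ limit of initial values $\zeta_i$ of elements of $\cA_{\tilde N}^b(\bar\tau)$. Extend each of these elements to $[\tau,\bar\tau]$ by solving the BSDE with the Lipschitz generator $f_{\tilde N}$. By Lemma \ref{basic}(i) the extension is bounded by $b+c\sqrt h\le\tilde b$, so it belongs to $\cA_{\tilde N}^{\tilde b}(\tau)$. By the same lemma its value at $\tau$ is within $c\sqrt h$ of $\E_\tau\zeta_i$. Letting $i\to\infty$ and then $\tilde N\to\infty$, we get
\begin{equation}\label{u2}
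\dist\big(\E_\tau\zeta,K^{\tilde b}(\tau)\big)\le c\sqrt h .
\end{equation}
On $\{\tau\le\vartheta\}$ we have $m_\tau\le\delta/2$. Adding \eqref{u1} and \eqref{u2} proves the claim.
\eof

\noindent\textbf{Proof of Theorem \ref{main}.}
\emph{Step 1: constants.} Fix $0<\ve_0\le\gamma/2$, to be specified at the end. Let $b_0=M$, and for $j\ge1$ put
\[
\ve_j=2^{-j}\ve_0,\qquad b_j=b_{j-1}+\ve_j,\qquad T_j=jT .
\]
Choose integers $k_j$ with $c(1+T_j)\le\ve_jk_j\gamma^2/4$, and set $\delta_j=\frac12\ve_j13^{-(k_1+\dots+k_j)}$. Choose an integer $N_j\ge T_j$ such that $2Lc(1+T_j)/N_j\le\delta_j$ and Lemma \ref{uniform}, with the data $(b_{j-1},b_j,T_j,\delta_j,\ve_j)$, applies to all $N\ge N_j$. We take $N_0=N_1$.

\emph{Step 2: the induction hypothesis.} We construct stopping times $0=\tau_0\le\tau_1\le\cdots$ with $\tau_j\le T_j$, solutions $(Y^j,Z^j)$ of \eqref{bsde} on $[0,\tau_j]$, and auxiliary pairs $(\tilde Y^j,\tilde Z^j)$ on $[\tau_{j-1},\tau_j]$, such that
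\begin{itemize}
\item[(a)] $\PP(\tau_j<T_j)\le3\ve_j$;
\item[(b)] $Y^j_{\tau_j}\in K^{b_j}(\tau_j)$;
\item[(c)] $|\tilde Y^j|\le b_{j-1}$ and $\int_{\tau_{j-1}}^{\tau_j}(1+|\tilde Z^j|)^2dt\le k_j\gamma^2/4$;
\item[(d)] in the norm $\|(\cdot,\cdot)\|$, the pair $(Y^j,Z^j)$ is within $\ve_j$ of $(\tilde Y^j,\tilde Z^j)$ on $[\tau_{j-1},\tau_j]$ and, if $j\ge2$, within $\ve_j$ of $(Y^{j-1},Z^{j-1})$ on $[0,\tau_{j-1}]$.
\end{itemize}
By (c), the interval $[\tau_{i-1},\tau_i]$ splits into $k_i$ pieces on which $\|1+|\tilde Z^i|\|\le\gamma/2$. By (d), $\|Z^j-\tilde Z^i\|\le\ve_0\le\gamma/2$ there for $j\ge i$. Consequently $Z^j$ has $k_1+\dots+k_j$ slices on $[0,\tau_j]$.

\emph{Step 3: the construction.} For $j=1$, let $(\bar Y,\bar Z)$ be the given $N$-approximation and put $\eta=\bar Y_0$. For $j\ge2$, put $\eta=Y^{j-1}_{\tau_{j-1}}$ and $N=N_j$. By (b) we can then choose $(\bar Y,\bar Z)\in\cA_N^{b_{j-1}}(\tau_{j-1})$ with
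\[
\PP\big(|\bar Y_{\tau_{j-1}}-\eta|>\delta_j\big)\le\ve_j .
\]
In both cases let $\vartheta\le T_j$ be given by Lemma \ref{uniform}, and define
\begin{gather*}
G=\big\{|\bar Y_{\tau_{j-1}}-\eta|\le\delta_j,\ \tau_{j-1}\le\vartheta\big\}\in\cF^W_{\tau_{j-1}},\\
\varsigma=\inf\Big\{t\ge\tau_{j-1}:\int_{\tau_{j-1}}^t(1+|\bar Z|)^2ds\ge k_j\gamma^2/4\Big\}\wedge T_j .
\end{gather*}
Note that $G=\Omega$ when $j=1$. On $G$ set $\tau_j=\vartheta\wedge\varsigma$ and $(\tilde Y^j,\tilde Z^j)=(\bar Y,\bar Z)$. On $G^c$ set $\tau_j=\tau_{j-1}$ and $(\tilde Y^j,\tilde Z^j)=(\eta,0)$. Then (c) holds. Lemma \ref{basic}(ii) and Markov's inequality give $\PP(\varsigma<T_j)\le\ve_j$, and (a) follows.

Let $\zeta$ be a nearest point to $\tilde Y^j_{\tau_j}$ in $K^{b_j}(\tau_j)$. On $G$ the distance is at most $\delta_j$, by Lemma \ref{uniform}. On $G^c$ it is zero, by (b) for $j-1$ and \eqref{local}. The pair $(\tilde Y^j,\tilde Z^j)$ satisfies \eqref{bsde} on $[\tau_{j-1},\tau_j]$ up to a drift error $e$ with
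\[
|e|\le2L(1+|\bar Z|)1_{\{|\bar Z|>N\}}\le2L(1+|\bar Z|)^2/N .
\]
Hence $[e]\le\delta_j$ by Lemma \ref{basic}(ii). Lemma \ref{perturb} gives a solution on $[\tau_{j-1},\tau_j]$ that ends at $\zeta$ and is within $13^{k_j}\delta_j\le\ve_j$ of $(\tilde Y^j,\tilde Z^j)$. Its value at $\tau_{j-1}$ is within $2\cdot13^{k_j}\delta_j$ of $\eta$.

If $j\ge2$, apply Lemma \ref{perturb} again, to $(Y^{j-1},Z^{j-1})$ with this terminal value and $e=0$. The resulting solution on $[0,\tau_{j-1}]$ is within $2\cdot13^{k_1+\dots+k_j}\delta_j=\ve_j$ of $(Y^{j-1},Z^{j-1})$. Joining the two pieces defines $(Y^j,Z^j)$, and (b) and (d) hold.

\emph{Step 4: the limit.} By (a), $\tau_j\to\infty$ almost surely. By (d), the sequence $(Y^j,Z^j)$ converges in norm on each $[0,\tau_i]$. The limit $(\hat Y,\hat Z)$ solves \eqref{bsde} there, by the estimate \eqref{lip}. From (c) and (d) we get $|\hat Y|\le M+2\ve_0\le M+1$. Lemma \ref{basic}(ii) on $[0,\tau_j\wedge t]$ then shows that $\E\int_0^t|\hat Z|^2ds<\infty$ for all $t$.

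On $[0,\tau_1]$ the solution is within $\ve_0$ of $(Y,Z)$, and $\PP(\tau_1<T)\le3\ve_0$. Using Lemma \ref{basic}(ii) on $[\tau_1,T]$, we bound the left side of \eqref{close} by
\[
2\ve_0^2+3\ve_0\big((2M+1)^2+4c(1+T)\big).
\]
It remains to choose $\ve_0$ so that this number and $2\ve_0$ are at most $\ve$.
\eof

\begin{corollary}\label{structure}
Let Assumption \ref{a4} hold.
\begin{itemize}
\item[(i)] Equation \eqref{bsde} has a bounded solution if and only if it has a uniformly bounded sequence of $N$-approximations with $N\to\infty$.
\item[(ii)] In that case, the bounded solution is unique if and only if every such sequence converges on every $[0,T]$ in the sense of \eqref{close}.
\item[(iii)] The closure of the set of initial values of bounded solutions is convex.
\end{itemize}
\end{corollary}
\pf
Restrictions of a bounded solution are $N$-approximations. Together with Theorem \ref{main} this gives (i), and shows that uniqueness implies convergence. If there are two bounded solutions, alternating between their restrictions gives a divergent sequence. This proves (ii).

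For (iii), let $Y^1,Y^2$ be solutions bounded by $M$ and let $0<\lambda<1$. For small $h$ choose $G\in\cF^W_h$ with $\PP(G)=\lambda$. Take $1_GY^1+1_{G^c}Y^2$ on $[h,N]$ and extend it to $[0,h]$ with the generator $f(t,\pi_{M+1}y,\pi_Nz)$. By Lemma \ref{basic}(i), this is an $N$-approximation bounded by $M+1$, and its initial value is within $c\sqrt h$ of $\E[1_GY^1_h+1_{G^c}Y^2_h]$. This expectation tends to $\lambda Y^1_0+(1-\lambda)Y^2_0$ as $h\to0$. Now apply Theorem \ref{main} with the bound $M+1$.
\eof

The next corollary gives two conditions for the a priori bound. Neither compares the generator at two different points.

\begin{corollary}\label{box}
Let Assumption \ref{a4} hold and let $\rho>0$. Each of the following conditions implies that \eqref{bsde} has a bounded solution.
\begin{itemize}
\item[(i)] $2y'f(t,y,z)\le L+|z|^2-\rho|y|^2$.
\item[(ii)] There are constants $\underline b\le0\le\overline b$ such that, for every $k$,
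\[
f^k\le L|z^k|-\rho(y^k-\overline b)\ \text{ if }y^k>\overline b,\qquad f^k\ge-L|z^k|+\rho(\underline b-y^k)\ \text{ if }y^k<\underline b .
\]
\end{itemize}
Under (ii), every bounded solution takes its values in $[\underline b,\overline b]^d$.
\end{corollary}
\pf
Both conditions pass to $f_N$. Let $Y$ solve the equation with generator $f_N$ and $Y_N=0$. Under (i), It\^o's formula for $e^{-\rho t}|Y|^2$ gives $|Y|^2\le L/\rho$.

Under (ii), change the measure with the bounded Girsanov kernel $LZ^k/|Z^k|$, where $0/0=0$. By Tanaka's formula, $e^{-\rho t}(Y^k_t-\overline b)^+$ becomes a submartingale. Thus
\[
(Y^k_t-\overline b)^+\le e^{-\rho(N-t)}\|(Y^k_N-\overline b)^+\|_\infty=0 .
\]
The lower bound is symmetric, and Corollary \ref{structure}(i) applies. The same inequality holds for any bounded solution of \eqref{bsde}, with a right side that tends to zero as $N\to\infty$.
\eof

\subsection{Diagonally quadratic case}
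When the finite horizon problem is well posed and uniformly stable, Lemma \ref{sets} can be used at integer times only. This allows quadratic growth.

\begin{theorem}\label{quad}
Suppose that $f^k$ depends on $z$ only through $z^k$, that $|f^k(t,0,0)|\le L$, and that
\[
|f^k(t,y,z^k)-f^k(t,\tilde y,\tilde z^k)|\le L|y-\tilde y|+L(1+|z^k|+|\tilde z^k|)|z^k-\tilde z^k| .
\]
Let $S=[\underline b,\overline b]^d$ be a nonempty box. For $y\in S$, assume $f^k(t,y,0)\le0$ if $y^k=\overline b$, and $f^k(t,y,0)\ge0$ if $y^k=\underline b$. Then \eqref{bsde} has a bounded solution with values in $S$.
\end{theorem}
\pf
Compose $f$ in $y$ with the projection onto $S$. Let $\mathcal E_j$ be the set of $S$-valued $\cF^W_j$-measurable random vectors, with the $L^1$ metric. For $\xi\in\mathcal E_{j+1}$, the equation on $[j,j+1]$ with terminal value $\xi$ has a unique solution with $\|(Y,Z)\|<\infty$. This is known, see \cite{FHT}; it follows by freezing $y$, applying Kobylanski's scalar theorem \cite{Ko}, and iterating in the supremum norm.

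We use the following fact from \cite[Theorems 2.3 and 3.1]{Ka}. If $\|\beta\|<\infty$, the stochastic exponential of $\int\beta\,dW$ is a uniformly integrable martingale and satisfies a reverse H\"older inequality, with exponent and constant depending only on a bound for $\|\beta\|$.

Write $f^k(t,Y,Z^k)-f^k(t,Y,0)=Z^k\beta'$ with $|\beta|\le L(1+|Z^k|)$, and change the measure accordingly. Then $(Y^k-\overline b)^+$ and $(\underline b-Y^k)^+$ are submartingales that vanish at $j+1$. So $Y$ stays in $S$. It\^o's formula for $e^{\lambda Y^k}$, with $\lambda$ large, now bounds $\|Z\|$ independently of $\xi$.

For two terminal values, linearize the difference in $z^k$ in the same way. The reverse H\"older inequality gives $q,C_0<\infty$, independent of the terminal values, with
\[
\E|Y_t-\tilde Y_t|^q\le C_0\E|\xi-\tilde\xi|^q+C_0\int_t^{j+1}\E|Y_s-\tilde Y_s|^qds .
\]
By Gronwall's lemma and boundedness of $S$, the map $\Phi_j:\mathcal E_{j+1}\to\mathcal E_j$, $\xi\mapsto Y_j$, is uniformly continuous. By uniqueness it commutes with pasting along events in $\cF^W_j$.

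Apply Lemma \ref{sets} to $\mathcal D_N(j)=\Phi_j\circ\dots\circ\Phi_{N-1}(\mathcal E_N)$. The selections of the limit set form a nonempty complete metric space $\mathcal E_j^*=\bigcap_N\overline{\mathcal D_N(j)}$. By continuity, $\Phi_j$ maps $\mathcal E^*_{j+1}$ into $\mathcal E^*_j$.

The image is dense. Indeed, any $\xi\in\mathcal E_j^*$ is a limit of $\Phi_j(\eta_N)$ with $\eta_N\in\mathcal D_N(j+1)$. The distance from $\eta_N$ to $\mathcal E^*_{j+1}$ is at most $\E r_N\to0$, and $\Phi_j$ is uniformly continuous.

The Mittag-Leffler theorem \cite[Chapter II, \S3.5]{Bo} states that a sequence of nonempty complete metric spaces, linked by uniformly continuous maps with dense images, has a nonempty inverse limit. So there are $\xi_j\in\mathcal E_j^*$ with $\xi_j=\Phi_j(\xi_{j+1})$ for all $j$. Joining the corresponding solutions completes the proof.
\eof

\section{Solution of the LQ game}
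\subsection{Solvability of the extended stochastic Riccati equations}
\begin{theorem}\label{riccati}
Under Assumptions \ref{a1}--\ref{a3}, each of the two systems \eqref{esre} has a solution with $0\le P_k^\pm(i)\le c_1/\rho$ for all $k$ and $i$.
\end{theorem}
\pf
Let $\overline b=c_1/\rho$, let $\Pi$ be the projection onto $[0,\overline b]^{\nu\ell}$, and let $H$ be the generator of \eqref{esre}. Set
\[
f(t,y,z)=H(t,\Pi y,z)-\rho(y-\Pi y).
\]
By Lemma \ref{static}, $\hat v^\pm$ and $\Sigma$ are bounded and Lipschitz. Hence $f$ satisfies Assumption \ref{a4}.

Write $P=\Pi y$. If $y_k(i)>\overline b$, then $P_k(i)=\overline b$ and $\sum_jq_{ij}P_k(j)\le0$. By \eqref{ineq}, the component $(k,i)$ of $H$ is then at most $2|\Sigma||z_k(i)|$. If $y_k(i)<0$, then $P_k(i)=0$ and $\sum_jq_{ij}P_k(j)\ge0$, so this component is at least $-2|\Sigma||z_k(i)|$. Corollary \ref{box}(ii) gives a solution in the box, where $f=H$.
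\eof

The solution need not be unique. This follows from Remark \ref{noconv} and Corollary \ref{structure}(ii).

\subsection{Nash equilibria}
\begin{theorem}\label{nash}
Under Assumptions \ref{a1}--\ref{a3} the game has a feedback Nash equilibrium. More precisely, for any nonnegative solutions $(P^\pm,\Lambda^\pm)$ of \eqref{esre}, the bounded gains
\[
\theta^\pm(t)=\hat v^\pm\big(t,\alpha_{t-},P^\pm(t,\alpha_{t-}),\Lambda^\pm(t,\alpha_{t-})\big)
\]
form an equilibrium for every $(x,i_0)$. Its state satisfies $\E X(t)^2\le x^2e^{-\rho t}$, and
\[
J_k=P_k^+(0,i_0)(x^+)^2+P_k^-(0,i_0)(x^-)^2 .
\]
\end{theorem}
\pf
The gains are bounded by Lemma \ref{static}. The first inequality in \eqref{ineq} gives the decay of $\E X(t)^2$, so the profile is admissible.

Let $(X,u_k)$ be a deviation, and put
\[
V(t)=P_k^+(t,\alpha_t)(X(t)^+)^2+P_k^-(t,\alpha_t)(X(t)^-)^2 .
\]
We have $d(X^\pm)^2=\pm2X^\pm dX+1_{\{\pm X>0\}}d\langle X\rangle$. Apply It\^o's formula with the Markov chain and use \eqref{esre}. On $\{\pm X>0\}$, the drift of $V+\int_0^\cdot(Q_kX^2+u_k'R_ku_k)dt$ is
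\[
X^2\big[F_k^\pm(v;P^\pm,\Lambda^\pm)-F_k^\pm(\theta^\pm;P^\pm,\Lambda^\pm)\big],
\]
where $v_k=u_k/|X|\in U_k$ and $v_l=\theta_l^\pm$ for $l\ne k$. This is nonnegative because $\theta^\pm$ is a static equilibrium. On $\{X=0\}$ the drift is $u_k'R_ku_k\ge0$.

All controls lie in $L^2_\cF$, so $\E\sup_{t\le T}X(t)^2<\infty$. Localization therefore gives
\[
V(0)\le\E V(T)+\E\int_0^T(Q_kX^2+u_k'R_ku_k)dt,
\]
with equality when player $k$ uses $\theta_k^\pm$. Since $X\in L^2_\cF$ and $P^\pm$ is bounded, $\E V(T)\to0$ along a sequence $T\to\infty$. Hence $V(0)\le J_k$, with equality for the proposed profile.
\eof

We next show that Assumption \ref{a3} cannot be omitted. Frei and dos Reis \cite{FR} found a related failure of equilibrium in a market of investors with exponential utilities.

\begin{proposition}\label{none}
There is a game with two players, $U_1=U_2=[0,\infty)$, $n=1$ and $\bar n=0$, that satisfies Assumptions \ref{a1} and \ref{a2} and has no feedback Nash equilibrium at $x=1$.
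\end{proposition}
\pf
Let $a_1=b_1=1$ and define recursively
\[
p_j=\frac1{1+a_j},\quad m_j=p_j(2-p_j),\quad a_{j+1}=\frac{8p_j+(1-p_j)p_j^2b_j}{m_j^2},\quad b_{j+1}=\frac1{m_j}-1 .
\]
Since $m_j\le2p_j$, we have $a_{j+1}\ge2(1+a_j)$, and so $a_{j+1}\ge2^j$.

Let $\kappa$ be a function of $W(1)$ with $\PP(\kappa=j)=2^{-j}$ for $j\ge1$. Stage $j$ is the interval $I_j=(1+2^{-j},1+2^{1-j}]$, so stages occur in decreasing order of $j$. Its mover is player 1 for odd $j$ and player 2 for even $j$. Let $S_j$ be the event that the increment of $W$ over $I_j$ exceeds a threshold chosen so that $\PP(S_j)=p_j$. Stage $j$ is \emph{played} if $j\le\kappa$ and none of $S_{j+1},\dots,S_\kappa$ occurs.

Set $D_k=1$ during the played stages with mover $k$, and $D_k=0$ otherwise. If stage $j$ is played and $S_j$ occurs, let $G_k=0$ for its mover and $G_k=8$ for the other player. If this never happens, let $G_1=G_2=1$. Finally take
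\[
A=-\tfrac12,\qquad B=C=0,\qquad R_k=e^{t\wedge2},\qquad Q_k=e^2G_k1_{\{t>2\}} .
\]
Assumptions \ref{a1} and \ref{a2} hold.

Suppose an equilibrium exists. Then $u_k=0$ wherever $D_k=0$, since such a control is costly and has no effect. Put $\tilde X=e^{t/2}X$ and $\tilde u_k=e^{t/2}u_k$. Then $\tilde X$ is a positive square integrable martingale, and
\[
d\tilde X=(D_1\tilde u_1+D_2\tilde u_2)dW,\qquad J_k=\E\Big[\int_1^2\tilde u_k^2dt+G_k\tilde X(2)^2\Big].
\]

We claim that at the start of a played stage $j$ the conditional remaining cost is $b_{j+1}\tilde X^2$ for the mover and $a_{j+1}\tilde X^2$ for the other player. Write $I_j=(s,t]$ and argue by induction on $j$. At time $t$, the remaining costs of the mover and the other player, divided by $\tilde X(t)^2$, are $(0,8)$ on $S_j$. On $S_j^c$ they are $(a_j,b_j)$, by definition if $j=1$ and by the induction hypothesis otherwise.

The mover may change his control on $I_j$, keeping $\tilde X$ positive, and then resume his feedback. By homogeneity the ratios above do not change. They are finite for both players, so a square integrable change of this kind is a deviation. Let $h=1$ on $S_j$ and $h=p_j$ on $S_j^c$, so that $\E h=m_j$. By It\^o's isometry the mover's conditional cost at time $s$ is
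\[
\E[\tilde X(t)^2/h\,|\,\cF_s]-\tilde X(s)^2,\qquad\text{where }\ \E[\tilde X(t)\,|\,\cF_s]=\tilde X(s).
\]
By the Cauchy--Schwarz inequality the unique minimizer is $\tilde X(t)=\tilde X(s)h/m_j$. It is positive, and it is attained by a nonnegative control because $h$ is a nondecreasing function of the Brownian increment. So it must be the equilibrium value. The two costs at time $s$ are then $b_{j+1}\tilde X(s)^2$ and $a_{j+1}\tilde X(s)^2$, which proves the claim.

Since $\tilde X=1$ at the start of stage $\kappa$, we obtain $J_1+J_2\ge\sum_j2^{-j}a_{j+1}=\infty$. This contradicts admissibility.
\eof

\section{Discounted games with path-dependent data}
We now leave the LQ setting and consider drift control in the weak formulation of Hamad\`ene, Lepeltier and Peng \cite{HLP}. Player $k\in\cI$ chooses an $\{\cF^W_t\}$-predictable process $a_k$ with values in a closed set $\mathbb A_k\subset\R^{m_k}$. The drift $\mu(t,\omega,a)\in\R^n$ and the running costs $g_k(t,\omega,a)$ are predictable, and may depend measurably on the whole past of $W$. Let $\Xi^a$ be the stochastic exponential of $\int\mu(t,a(t))'dW$. For a discount rate $\rho>0$, player $k$ minimizes
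\[
J_k(a)=\E\int_0^\infty e^{-\rho t}\,\Xi^a_t\,g_k(t,a(t))dt .
\]

\begin{assumption}\label{a5}
The functions $\mu$ and $g_k$ are bounded and uniformly Lipschitz in $a$. There is a predictable map $\hat a(t,\omega,z)$, uniformly Lipschitz in $z\in\R^{\nu\times n}$, that is a Nash equilibrium of the static game with costs $z^k\mu(t,a)+g_k(t,a)$.
\end{assumption}
For example, let the sets $\mathbb A_k$ be compact and convex and let $\mu=\mu_0+\sum_k\mu_ka_k$ with bounded coefficients. Let $g_k$ be $|a_k|^2$ plus a bounded, uniformly Lipschitz function of the other players' actions. Then Assumption \ref{a5} holds, and $\hat a_k$ is the projection of $-\frac12(z^k\mu_k)'$ onto $\mathbb A_k$.

\begin{theorem}\label{disc}
Under Assumption \ref{a5}, the game has a Nash equilibrium for every $\rho>0$.
\end{theorem}
\pf
The generator
\[
f^k(t,y,z)=-\rho y^k+z^k\mu(t,\hat a(t,z))+g_k(t,\hat a(t,z))
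\]
satisfies Assumption \ref{a4}. It also satisfies condition (ii) of Corollary \ref{box} with $\overline b=-\underline b=\max_k\|g_k\|_\infty/\rho$. Let $(Y,Z)$ be a bounded solution and set $a^*=\hat a(t,Z)$. If $a$ differs from $a^*$ only in its $k$th component, then Girsanov's theorem and the static equilibrium property give
\[
Y^k_0\le\E\Big[\int_0^Te^{-\rho t}\,\Xi^a_t\,g_k(t,a(t))dt+e^{-\rho T}\,\Xi^a_T\,Y^k_T\Big],
\]
with equality for $a=a^*$. Letting $T\to\infty$ yields $J_k(a^*)=Y^k_0\le J_k(a)$.
\eof

\section{Concluding remarks}
For systems satisfying Assumption \ref{a4}, the uniform bound is the only part of the finite horizon approximation scheme that existence requires. Convergence of all bounded approximations is equivalent to uniqueness, and both can fail in LQ games that have equilibria.

Three questions are left open. (1) We do not treat generators that are merely continuous, so our results do not contain the Markovian results of \cite{HSW}. (2) Lemma \ref{static} uses convex constraints and uniformly positive control weights, so games with nonconvex cones or singular weights need another argument. (3) Theorem \ref{main} holds in every dimension, but our a priori bound for the ESREs uses that the state is scalar.

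\begin{thebibliography}{99}\small
\bibitem{APS} D. Abreu, D. Pearce and E. Stacchetti, Toward a theory of discounted repeated games with imperfect monitoring, Econometrica 58 (1990), 1041--1063.
\bibitem{Bo} N. Bourbaki, General Topology, Chapters 1--4, Springer, 1989.
\bibitem{BC} P. Briand and F. Confortola, Quadratic BSDEs with random terminal time and elliptic PDEs in infinite dimension, Electron. J. Probab. 13 (2008), 1529--1561.
\bibitem{BH} P. Briand and Y. Hu, Stability of BSDEs with random terminal time and homogenization of semilinear elliptic PDEs, J. Funct. Anal. 155 (1998), 455--494.
\bibitem{DP} R. Darling and E. Pardoux, Backwards SDE with random terminal time and applications to semilinear elliptic PDE, Ann. Probab. 25 (1997), 1135--1159.
\bibitem{FHT} S. Fan, Y. Hu and S. Tang, Multi-dimensional backward stochastic differential equations of diagonally quadratic generators: the general result, J. Differential Equations 368 (2023), 105--140.
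\bibitem{FR} C. Frei and G. dos Reis, A financial market with interacting investors: does an equilibrium exist?, Math. Financ. Econ. 4 (2011), 161--182.
\bibitem{FL} D. Fudenberg and D. Levine, Subgame-perfect equilibria of finite- and infinite-horizon games, J. Econom. Theory 31 (1983), 251--268.
\bibitem{HLP} S. Hamad\`ene, J.-P. Lepeltier and S. Peng, BSDEs with continuous coefficients and stochastic differential games, Pitman Res. Notes Math. Ser. 364 (1997), 115--128.
\bibitem{HSW} S. Hamad\`ene, H. Shi and Z. Wu, Multidimensional infinite-horizon Markovian backward stochastic differential equations with continuous coefficients and nonzero-sum differential games, arXiv:2610.37141.
\bibitem{HU} F. Hiai and H. Umegaki, Integrals, conditional expectations, and martingales of multivalued functions, J. Multivariate Anal. 7 (1977), 149--182.
\bibitem{HLT} Y. Hu, G. Liang and S. Tang, Systems of ergodic BSDEs arising in regime switching forward performance processes, SIAM J. Control Optim. 58 (2020), 2503--2534.
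\bibitem{HSX1} Y. Hu, X. Shi and Z. Q. Xu, Constrained stochastic LQ control with regime switching and application to portfolio selection, Ann. Appl. Probab. 32 (2022), 426--460.
\bibitem{HSX} Y. Hu, X. Shi and Z. Q. Xu, Constrained stochastic LQ control on infinite time horizon with regime switching, arXiv:2104.11960.
\bibitem{HZ} Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random coefficients, and application to portfolio selection, SIAM J. Control Optim. 44 (2005), 444--466.
\bibitem{ISW} B. Ingalls, E. Sontag and Y. Wang, An infinite-time relaxation theorem for differential inclusions, Proc. Amer. Math. Soc. 131 (2003), 487--499.
\bibitem{JZ} J. Jackson and G. \v Zitkovi\'c, Existence and uniqueness for non-Markovian triangular quadratic BSDEs, arXiv:2101.12302.
\bibitem{Ka} N. Kazamaki, Continuous Exponential Martingales and BMO, Lecture Notes in Math. 1579, Springer, 1994.
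\bibitem{Ko} M. Kobylanski, Backward stochastic differential equations and partial differential equations with quadratic growth, Ann. Probab. 28 (2000), 558--602.
\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, Systems Control Lett. 14 (1990), 55--61.
\bibitem{QZ} B. Qiao and J. Zhang, Set values of dynamic nonzero sum games and set valued Hamiltonians, arXiv:2408.09047.
\bibitem{SY} J. Sun and J. Yong, Linear quadratic stochastic two-person nonzero-sum differential games: open-loop and closed-loop Nash equilibria, arXiv:1607.04526.
\bibitem{TLX} Y. Tang, X. Li and J. Xiong, Constrained zero-sum stochastic linear-quadratic differential game for jump-diffusion systems with random coefficients, arXiv:2603.07428.
\bibitem{Te} R. Tevzadze, Solvability of backward stochastic differential equations with quadratic growth, Stochastic Process. Appl. 118 (2008), 503--515.
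\bibitem{Wa} S. Wang, Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game, arXiv:2609.29762.
\bibitem{WLZ} F. Wu, X. Li and X. Zhang, Two person non-zero-sum linear-quadratic differential game with Markovian jumps in infinite horizon, arXiv:2405.10083.
\bibitem{WGLL} W. Wu, J. Gao, J. Lu and X. Li, Optimal control of constrained stochastic linear-quadratic model with applications, arXiv:1806.03624.
\bibitem{ZX} P. Zhang and Z. Q. Xu, Multidimensional indefinite stochastic Riccati equations and zero-sum stochastic linear-quadratic differential games with non-Markovian regime switching, arXiv:2309.05003.
\end{thebibliography}
\end{document}
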